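# Sharp Convergence Rates via ODE Approach for Convex Optimization with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an accelerated primal-dual flow converges on nonsmooth convex problems with linear equality constraints, under a flatness condition of order $\gamma$ and a growth condition of order $r$. Ishii and Narushima announced the rate $\mathcal O(t^{-\gamma\alpha/(\gamma+2)})$, where $\alpha$ is the damping parameter. We show that their original flow can diverge; their revised analysis, for a corrected flow, is local and stops at $\mathcal O(t^{-2})$. For a family of flows containing the corrected one, we prove that the worst-case decay exponent of the primal-dual energy is the minimum of five explicit numbers. We assume Slater's condition and a bounded solution set. The initial point is arbitrary, the minimizer need not be unique, and growth is required on the feasible set only. The formula shows exactly when the corrected flow has an exponent larger than $2$. It also gives a tuning, independent of $\gamma$ and $r$, for which the objective error has the sharp exponent $\min\{\gamma\alpha/(\gamma+2),\,2r/(r-2)_+\}$.

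## 1. Introduction

We consider the problem
$$
\min_{x\in\mathbb R^N}\{F(x)\mid Ax=b\},\tag{1}
$$
where $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $A$ has full row rank. Let $\mathcal X^*$ be the solution set, $F^*$ the optimal value, and $\mathcal L(x,\lambda)=F(x)+\langle\lambda,Ax-b\rangle$ the Lagrangian.

Ishii and Narushima [1] associated with (1) the ordinary differential inclusion (ODI)
$$
0\in2\ddot x+\frac\alpha t\dot x+\partial F(x)+A^\top\lambda,\qquad \frac\rho t\dot\lambda=A(x+\dot x)-b.\tag{2}
$$
Their main theorems state that $F(x(t))-F^*=\mathcal O(t^{-\gamma\alpha/(\gamma+2)})$. This is asserted under flatness alone when $\gamma>2$ and $\alpha\le\tilde\alpha:=2(\gamma+2)/\gamma$, and otherwise under an additional growth condition of order $r\le2$. The first statement is false for (2), by Proposition 1 below. The growth condition of the second holds only when the constraint is redundant, by Remark 1.

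We keep the primal equation and study
$$
\begin{cases}
0\in2\ddot x+\dfrac\alpha t\dot x+\partial F(x)+A^\top\lambda,\\[2mm]
\dfrac{\rho}{t^{\beta-1}}\dot\lambda=A\Big(x+\dfrac ts\dot x\Big)-b,
\end{cases}\qquad t\ge t_0>0,\tag{3}
$$
with $\alpha,\rho,s>0$ and $\beta\ge2$. The choice $\beta=2$, $\rho=2s$ is the flow adopted in the revised version [2] of [1].

As in [2], a *solution* has $\dot x$ and $\lambda$ locally absolutely continuous, and satisfies (3) almost everywhere with a locally square-integrable selection $\zeta(t)\in\partial F(x(t))$. Then $F(x(\cdot))$ is locally absolutely continuous, with derivative $\langle\zeta,\dot x\rangle$ [14, Lemme 3.3].

Our rates are governed by $P:=\min\{P_1,\dots,P_5\}$, where
$$
P_1=\frac{\gamma\alpha}{\gamma+2},\quad P_2=\frac{\alpha+\beta}2-s,\quad P_3=\gamma s,\quad P_4=\frac{\beta\gamma}{(2-\gamma)_+},\quad P_5=\frac{2r}{(r-2)_+}.\tag{4}
$$
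A zero denominator gives $+\infty$. The value $r=\infty$ means that no growth condition is imposed, and then $P_5=2$.

### 1.1. Applications

The split formulations of the lasso, matrix completion and robust principal component analysis have finite-valued objectives and bounded solution sets, so they satisfy our standing assumption. The same holds for the regularized least absolute deviation problem tested in [1]. That problem is polyhedral, so $\gamma=r=1$, and Theorem 2 gives the objective rate $\mathcal O(t^{-\alpha/3})$ for every $\alpha>0$.

### 1.2. Related works

#### 1.2.1. ADMM and its variants

Ouyang et al. [3] accelerate the part of the linearized ADMM error that comes from a smooth term. Sabach and Teboulle [4] obtain $\mathcal O(k^{-2})$ under strong convexity. Our results concern continuous time and do not change these iteration bounds.

#### 1.2.2. Dynamical system approach

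Without constraints, (3) is the equation of Su, Boyd and Candès [5] with damping $\alpha/2$. The exponents $P_1$ and $P_5$ come from that setting. They appear in Attouch et al. [6], in Aujol, Dossal and Rondepierre [7], and in work of Luo and Xiao (see [8, Table 2]). Aujol et al. [8] treat nonunique minimizers by centering the energy at the projection of $x(t)$ onto $\mathcal X^*$. We use that idea and the weighted energies of [7], and we claim no novelty for unconstrained problems.

With constraints, $\mathcal O(t^{-2})$ estimates were proved by Zeng, Lei and Chen [9] and by Boţ and Nguyen [10]. The system (3) with $\beta=2$ and $s=\alpha/2-1$ goes back to He, Hu and Fang [11]. Related smooth systems are now known to attain $o(t^{-2})$ [12, 13]. For nonsmooth $F$, [2] proves $\mathcal O(t^{-2})$ for trajectories that stay near a saddle point, and reports larger exponents as numerical observations only.

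Faster rates are available if $\nabla F$ is multiplied by an unbounded time scaling [11], or if the damping is tuned to a strong convexity modulus. We use neither device.

| Study | Constraints | Objective | Geometry | Rate |
|---|---|---|---|---|
| [7] | no | differentiable | flatness, growth | $t^{-P_1}$ or $t^{-P_5}$, on ranges of $\alpha$ |
| [9–11], unscaled | yes | differentiable | none | $\mathcal O(t^{-2})$ |
| [12, 13] | yes | differentiable | none | $o(t^{-2})$ |
| [2] | yes | nonsmooth | flatness, error bound | $\mathcal O(t^{-2})$, local |
| This paper | yes | nonsmooth | flatness, growth on $Ax=b$ | exponent $P$, global and sharp |

### 1.3. Motivations and contributions

The usual Lyapunov function contains $\|\lambda-\lambda^*\|^2$. To pass beyond $t^{-2}$, one multiplies this function by a growing weight. This creates a positive dual term that the Lagrangian gap cannot control, because the gap does not depend on $\lambda$.

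We cancel this term exactly. To do so, we split the constraint residual into a multiple of the dual error and a remainder that solves a first-order linear equation, and we weight the two parts differently. Flatness controls the resulting error. We obtain the following results.

- Theorem 1 gives the exponent $P$ for every solution, and Theorem 4 shows that it cannot be increased.
- Theorem 2 obtains the objective rate announced in [1], for a tuning of (3), and extends it to every growth order.
- Theorem 3 gives exponents larger than $2$ for the flow of [2] itself.

### 1.4. Organization of the paper

Section 2 states the geometric conditions. Section 3 proves the rates, Section 4 proves their optimality, and Section 5 discusses the limits of the analysis.

## 2. Local geometry of convex functions

### 2.1. Flatness and growth conditions for unconstrained problems

In [7], flatness of order $\gamma\ge1$ means $\gamma(F(x)-F^*)\le\langle\nabla F(x),x-x^*\rangle$ near each minimizer $x^*$. Growth of order $r$ means $K\operatorname{dist}(x,\mathcal X^*)^r\le F(x)-F^*$ there. The function $|x|^a$ satisfies both when $\gamma\le a\le r$.

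### 2.2. Flatness and growth conditions for constrained problems

**Assumption 1.** The set $\mathcal X^*$ is nonempty and bounded, and there is $\hat x\in\operatorname{int}\operatorname{dom}F$ with $A\hat x=b$.

A Lagrange multiplier then exists. Fix one, $\lambda^*$, and set
$$
\varphi(x)=\mathcal L(x,\lambda^*)-F^*\ge0,\qquad n(x)=A^\dagger(Ax-b),\qquad A^\dagger=A^\top(AA^\top)^{-1}.
$$
The function $\varphi$ is the Lagrangian gap $\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda)$. Let $\Pi$ be the projection onto $\mathcal X^*$.

**Definition 1 (Flatness and Growth conditions).**

(i) $\mathbf{H1}(\gamma)$ holds if there is $\varepsilon>0$ such that
$$
\gamma\varphi(x)\le\langle g,x-x^*\rangle\tag{5}
$$
whenever $x^*\in\mathcal X^*$, $\|x-x^*\|<\varepsilon$, $\varphi(x)<\varepsilon$ and $g\in\partial\varphi(x)$.

(ii) $\mathbf{H2}(r)$ holds if there are $K,\varepsilon>0$ such that $K\operatorname{dist}(x,\mathcal X^*)^r\le F(x)-F^*$ whenever $Ax=b$, $\operatorname{dist}(x,\mathcal X^*)<\varepsilon$ and $F(x)-F^*<\varepsilon$. By convention, $\mathbf{H2}(\infty)$ always holds.

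Condition (i) is the flatness condition of [1, 2], with a radius uniform over $\mathcal X^*$. It always holds for $\gamma=1$. Increasing $r$ weakens (ii), and we take $1\le\gamma\le r\le\infty$ with $\gamma$ finite.

**Remark 1.** The growth condition of [1] bounds a power of the distance from $(x,\lambda)$ to the saddle set by a multiple of $\varphi(x)$. At $x=x^*$ it forces the closed set of multipliers to be open. Every $\lambda$ is then a multiplier, which implies $\operatorname{dom}F\subset\{Ax=b\}$.

The error bound of [2] is $K\operatorname{dist}(x,\mathcal X^*)^2\le\varphi(x)$, required at infeasible points too. It fails for $\min\{|x|\mid x=1\}$, where $\varphi$ vanishes on $[0,\infty)$. Condition (ii) is weaker than both.

**Lemma 1 (Consequences of the geometric conditions).** *Under Assumption 1, $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$, there are $R,M,C>0$ and $\omega\in(0,1)$ with the following properties.*

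*(i) If $x^*\in\mathcal X^*$, $0\le\tau\le1$ and $\|d\|\le R\tau$, then $\varphi\big(x^*+\tau(\hat x-x^*)+d\big)\le M\tau^\gamma$.*

*(ii) If $\varphi(x)\le\omega$ and $\|n(x)\|\le\omega$, then (5) holds with $x^*=\Pi x$, and*
$$
\operatorname{dist}(x,\mathcal X^*)\le C\big(\varphi(x)+\|n(x)\|^\gamma\big)^{1/r}.
$$
*For $r=\infty$, the right-hand side means $C$.*

*Proof.* (i) Choose a closed ball of center $\hat x$ and radius $R$ inside $\operatorname{int}\operatorname{dom}F$, and let $M_0>0$ bound $\varphi$ on it. For $w$ in the ball, put $\psi(\tau)=\varphi(x^*+\tau(w-x^*))$. Convexity gives $\psi(\tau)\le M_0\tau$.

Since $\mathcal X^*$ is bounded, there is $\tau_0\in(0,1]$, independent of $x^*$ and $w$, such that (5) applies on this segment for $\tau\le\tau_0$. The points with $\tau>0$ are interior to the domain, so they have subgradients. Hence $\tau\psi'\ge\gamma\psi$ almost everywhere on $(0,\tau_0]$, and $\psi(\tau)/\tau^\gamma$ is nondecreasing there. Thus $\psi(\tau)\le M_0\tau_0^{1-\gamma}\tau^\gamma$ on $[0,1]$. For $\tau>0$, take $w=\hat x+d/\tau$; the case $\tau=0$ is trivial.

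(ii) The nonnegative closed convex function $\varphi+\|n\|$ has the compact zero set $\mathcal X^*$. Its sublevel sets are therefore compact and shrink to $\mathcal X^*$. For small $\omega$, this gives the first assertion and the case $r=\infty$.

For $r<\infty$, put
$$
\tau=\|n(x)\|/R,\qquad x'=\Pi x+\tau(\hat x-\Pi x)-n(x),\qquad w=(x+x')/2.
$$
Then $Aw=b$, and $2\varphi(w)\le\varphi(x)+M\tau^\gamma$ by (i). The point $w$ lies within $C\tau$ of $(x+\Pi x)/2$, whose distance to $\mathcal X^*$ is $\operatorname{dist}(x,\mathcal X^*)/2$. For small $\omega$, condition $\mathbf{H2}(r)$ applies at $w$ and gives
$$
\operatorname{dist}(x,\mathcal X^*)\le C(\varphi(x)+\tau^\gamma)^{1/r}+C\tau .
$$
Finally, $\tau\le\tau^{\gamma/r}$. ∎

## 3. Continuous dynamical systems

Throughout this section, Assumption 1, $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$ hold, and $P_2>0$. Along a solution of (3), write
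$$
k=\frac{t^\beta}{\rho s},\quad \ell=\lambda-\lambda^*,\quad g=\zeta+A^\top\lambda^*\in\partial\varphi(x),\quad n=n(x),\quad u=\frac{A^\dagger\ell}{k},\quad z=n-u.
$$
Define the *primal-dual energy*
$$
W=\varphi(x)+\|\dot x\|^2+\tfrac12D,\qquad D=\frac{\|\ell\|^2}{k}=\langle A^\top\ell,u\rangle .
$$
The ODI becomes
$$
2\ddot x=-\frac\alpha t\dot x-g-A^\top\ell,\qquad \dot\ell=kA\Big(\dot x+\frac stn\Big).\tag{6}
$$
The vector $\dot n=A^\dagger A\dot x$ is the orthogonal projection of $\dot x$ onto $\operatorname{ran}A^\top$. By (6), $\dot u=\dot n+(sn-\beta u)/t$. Hence
$$
t\dot z=(\beta-s)u-sz,\qquad \|u\|\le Ct^{-\beta/2}D^{1/2},\tag{7}
$$
and, for $t\ge T\ge t_0$,
$$
z(t)=\Big(\frac Tt\Big)^sz(T)+\frac{\beta-s}{t^{s}}\int_T^t\vartheta^{s-1}u(\vartheta)\,d\vartheta.\tag{8}
$$

Equation (6) also gives $t\dot W=-\alpha\|\dot x\|^2-\frac\beta2D+s\langle A^\top\ell,n\rangle$. For $q\in\mathbb R$, put
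$$
\mathcal D_qf=t\dot f+qf=t^{1-q}(t^qf)',\qquad c=\frac\alpha2+1-q.
$$
Using (6) once more, we obtain for every locally absolutely continuous $\xi$
$$
\begin{aligned}
\mathcal D_q\Big[W+\frac2t\langle\xi,\dot x\rangle\Big]={}&q\varphi(x)-\langle g,\xi\rangle+(q-\alpha)\|\dot x\|^2+2\langle\dot\xi,\dot x\rangle\\
&+\frac{q-\beta}2D+\langle A^\top\ell,sn-\xi\rangle-\frac{2c}t\langle\xi,\dot x\rangle .
\end{aligned}\tag{9}
$$

Let $\sigma>0$, and let $\tau(t)=\tau_1t^{-\nu}$ with $\tau_1,\nu>0$. Set
$$
\pi=\Pi x,\quad y=x-\pi-n\in\ker A,\quad \kappa=s+\frac{q-\beta}2,\quad e=\kappa u+sz-\tau(\hat x-\pi).
$$
Our Lyapunov function is
$$
\mathcal E=W+\frac2t\langle\sigma y+e,\dot x\rangle+\frac{c\sigma}{t^2}\|y\|^2.\tag{10}
$$

**Lemma 2 (Upper bound for the Lyapunov function).** *Let $C_0=\max\{1,|\sigma-\kappa|/R,|\sigma-s|/R\}$. Suppose that, on an interval,*
$$
C_0(\|u\|+\|z\|)\le\tau\le\sigma.\tag{11}
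$$
*Then $\|e\|\le C\tau$ there. For almost every $t$ in the interval and every $\mu\in[\tau(t),\sigma]$,*
$$
\begin{aligned}
\mathcal D_q\mathcal E\le{}&(q-\mu)\varphi(x)-(\sigma-\mu)\langle g,x-\pi\rangle+M\mu(\tau/\mu)^\gamma\\
&+(q+2\sigma-\alpha)\|\dot x-\dot n\|^2+2(q-P_2)\|\dot n\|^2\\
&+\frac{c\sigma(q-2)}{t^2}\|y\|^2+\frac{C\tau}t\|\dot x\|.
\end{aligned}\tag{12}
$$
*The constant $C$ does not depend on the solution, the interval or $\tau_1$.*

*Proof.* The bound on $e$ follows from (11) and the boundedness of $\mathcal X^*$. We apply (9) with $\xi=\sigma y+e$ and treat its terms in four groups.

*Dual terms.* Since $y$ and $\hat x-\pi$ lie in $\ker A$, we have $A(sn-\xi)=(s-\kappa)Au$. Thus $\langle A^\top\ell,sn-\xi\rangle=(s-\kappa)D$, which cancels $\frac{q-\beta}2D$.

*Velocity terms.* The map $\Pi$ is Lipschitz and monotone. So $\pi$ is locally absolutely continuous and $\langle\dot\pi,\dot x\rangle\ge0$ almost everywhere. Moreover,
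$$
\dot\xi=\sigma(\dot x-\dot n)+\kappa\dot n-(\sigma-\tau)\dot\pi+(s-\kappa)\dot z-\dot\tau(\hat x-\pi).
$$
By (7) and (11), the last two terms have norm at most $C\tau/t$. Therefore
$$
(q-\alpha)\|\dot x\|^2+2\langle\dot\xi,\dot x\rangle\le(q+2\sigma-\alpha)\|\dot x-\dot n\|^2+(q+2\kappa-\alpha)\|\dot n\|^2+\frac{C\tau}t\|\dot x\|,
$$
and $q+2\kappa-\alpha=2(q-P_2)$.

*Distance terms.* We have $\|y\|^2=\operatorname{dist}(x,\mathcal X^*)^2-\|n\|^2$, whose derivative is $2\langle y,\dot x\rangle$. Hence
$$
\mathcal D_q\Big[\frac{c\sigma}{t^2}\|y\|^2\Big]-\frac{2c}t\langle\xi,\dot x\rangle=\frac{c\sigma(q-2)}{t^2}\|y\|^2-\frac{2c}t\langle e,\dot x\rangle .
$$

*Subgradient term.* Put $h=\tau(\hat x-\pi)+(\sigma-\kappa)u+(\sigma-s)z$. Then
$$
\xi=(\sigma-\mu)(x-\pi)+\mu\big(x-(\pi+h/\mu)\big).
$$
By (11) and Lemma 1(i), $\varphi(\pi+h/\mu)\le M(\tau/\mu)^\gamma$. The subgradient inequality gives
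$$
\langle g,\xi\rangle\ge(\sigma-\mu)\langle g,x-\pi\rangle+\mu\varphi(x)-M\mu(\tau/\mu)^\gamma .
$$
Combining the four groups proves (12). ∎

**Lemma 3 (Global behavior).** *Every solution satisfies $W(t)+\|n(t)\|\to0$. If $F$ is finite-valued, a solution on $[t_0,\infty)$ exists for all initial data.*

*Proof.* Fix $x^*\in\mathcal X^*$ and consider the classical energy (compare [2, 7])
$$
\mathcal E_0=W+\frac{2s}t\langle x-x^*,\dot x\rangle+\frac{cs}{t^2}\|x-x^*\|^2 .
$$
By (9) with $\xi=s(x-x^*)$,
$$
\mathcal D_q\mathcal E_0=q\varphi(x)-s\langle g,x-x^*\rangle+(q+2s-\alpha)\|\dot x\|^2+\frac{q-\beta}2D+\frac{cs(q-2)}{t^2}\|x-x^*\|^2.\tag{13}
$$
Take $q=\min\{0,\alpha-2s\}$. Then $c\ge s+1$, and every term on the right of (13) is nonpositive. Thus
$$
\frac D2+\Big\|\dot x+\frac st(x-x^*)\Big\|^2+\frac s{t^2}\|x-x^*\|^2\le\mathcal E_0\le Ct^{-q}.\tag{14}
$$

For finite-valued $F$, the first-order form of (3) has an upper semicontinuous right-hand side with nonempty compact convex values. Such an inclusion has local solutions, which continue as long as they remain bounded [15, Chapter 2]. Estimate (14) excludes blow-up in finite time, and existence follows.

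Since $\beta+q=\min\{\beta,2P_2\}>0$, relations (7), (8) and (14) give $\|u\|+\|z\|=\mathcal O(t^{-\nu})$ for some $\nu>0$. In particular, $n\to0$.

Now choose a new $q$ with $0<q<\min\{\nu,2,\alpha/3,P_2\}$, and let $\sigma=\mu=q$. Then $c>\sigma$. For a suitable $\tau_1$, condition (11) holds for all large $t$. In (12), both velocity coefficients are negative and the $y$-term is nonpositive. So, for some $c_1>0$,
$$
\mathcal D_q\mathcal E\le C\tau-c_1\|\dot x\|^2+\frac{C\tau}t\|\dot x\|\le C't^{-\nu}.
$$
As $q<\nu$, integration gives $\mathcal E\le Ct^{-q}$. Completing the square in $y$ in (10) gives
$$
\mathcal E\ge(1-\sigma/c)W-C\tau W^{1/2}/t.
$$
Therefore $W\to0$. ∎

We call an exponent $p$ *admissible* in each of the following cases:

- $0<p<P$;
- $p=P$, and exactly one of $P_1,\dots,P_5$ equals $P$;
- $p=P=2<\min\{P_3,P_4\}$.

We will use the equivalences
$$
p\le P_3\iff\frac p\gamma\le s,\qquad p\le P_4\iff\frac p\gamma\le\frac{\beta+p}2,\qquad p\le P_5\iff\frac p2\le1+\frac pr,\tag{15}
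$$
which also hold with strict inequalities.

**Lemma 4 (Decay from small data).** *Let $p$ be admissible. There are $\eta_0,C>0$ such that every solution with $W(T)+\|n(T)\|+1/T\le\eta\le\eta_0$ satisfies $W(t)\le C\eta\,(t/T)^{-p}$ for all $t\ge T$.*

*Proof.* Let $q=\min\{P_1,P_2\}$, $\sigma=q/\gamma$ and $\theta=t/T$. We choose $\nu$ according to two cases.

- *Case 1: $p<q$.* Take $\nu=p/\gamma$.
- *Case 2: $p=q$.* Admissibility gives $p<\min\{P_3,P_4\}$. Take $p/\gamma<\nu<\min\{s,(\beta+p)/2\}$.

In both cases $\nu\le\min\{s,(\beta+p)/2\}$. The numbers $\nu$, $s$ and $(\beta+p)/2$ are not all equal, since that would mean $p=P_3=P_4$. Put
$$
\delta_1=\nu-\frac p\gamma\ge0,\qquad\delta_2=1+\frac pr-\frac p2\ge0 .
$$
In Case 2 we have $\delta_1>0$, and either $\delta_2>0$ or $q=2$.

Let $\eta_0<\omega$, and consider an interval $[T,T']$ on which
$$
W\le\omega\theta^{-p}.\tag{16}
$$
All constants below are independent of $T$, $T'$, $\eta$ and the solution.

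Since $T^{-\beta/2}\le\eta$, (7) gives $\|u\|\le C\eta\theta^{-(\beta+p)/2}$. Hence $\|z(T)\|\le C\eta$, and (8) gives $\|z\|\le C\eta\theta^{-\nu}$. Choose $C_1$ so that $\tau:=C_1\eta\theta^{-\nu}$ satisfies the first inequality in (11). Decrease $\eta_0$ so that $C_1\eta_0\le\min\{\sigma,\omega\}$.

Then (11) holds and Lemma 1(ii) applies. It gives $\langle g,x-\pi\rangle\ge\gamma\varphi(x)$ and $\|y\|\le C\theta^{-p/r}$. Using $1/T\le\eta$ and $\gamma\le r$, we find
$$
\frac{\|y\|}t\le C\eta\theta^{-p/2-\delta_2},\qquad\frac\tau t\le C\eta\theta^{-p/2-\delta_1},\qquad|\mathcal E-W|\le C\eta\theta^{-p}.\tag{17}
$$

Apply (12) with $\mu=\tau\theta^{p/\gamma}=C_1\eta\theta^{-\delta_1}\in[\tau,\sigma]$. Its first line is at most $\mu\big((\gamma-1)\varphi(x)+M\theta^{-p}\big)$. Its second line is nonpositive, because $q\le P_1$ and $q\le P_2$. With (17), this yields
$$
\mathcal D_q\mathcal E\le C\eta\,\theta^{-p}\big(\theta^{-\delta_1}+|q-2|\theta^{-2\delta_2}\big).
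$$
Since $\mathcal E(T)\le C\eta$,
$$
\theta^q\mathcal E(t)\le C\eta+C\eta\int_1^\theta\vartheta^{q-p-1}\big(\vartheta^{-\delta_1}+|q-2|\vartheta^{-2\delta_2}\big)\,d\vartheta\le C'\eta\,\theta^{q-p}.
$$
The last step uses $q>p$ in Case 1, and the convergence of the integral in Case 2.

By (17), $W\le C\eta\theta^{-p}$ on $[T,T']$. Decrease $\eta_0$ so that $C\eta_0\le\omega/2$. The function $W$ is continuous and (16) is strict at $T$, so equality in (16) is never reached. The estimate therefore holds for all $t\ge T$. ∎

**Theorem 1 (Convergence rate under $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$).** *Let Assumption 1, $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$ hold, with $1\le\gamma\le r\le\infty$. Let $s<(\alpha+\beta)/2$, and let $p$ be admissible. Then every solution of (3) satisfies*
$$
\mathcal L(x(t),\lambda^*)-F^*+\|\dot x(t)\|^2+t^{-\beta}\|\lambda(t)-\lambda^*\|^2=\mathcal O(t^{-p}),
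$$
$$
\|Ax(t)-b\|=\mathcal O\big(t^{-\min\{s,(\beta+p)/2\}}\big),\qquad|F(x(t))-F^*|=\mathcal O\big(t^{-p}+\|Ax(t)-b\|\big).
$$
*The feasibility bound has an extra factor $\log t$ if $2s=\beta+p$. If $p>2$, the trajectory $x(\cdot)$ has finite length and converges to a point of $\mathcal X^*$.*

*Proof.* By Lemma 3, the hypothesis of Lemma 4 holds for large $T$. Hence $W=\mathcal O(t^{-p})$. The feasibility bound follows from (7), (8) and $Ax-b=A(u+z)$. The objective bound follows from $F(x)-F^*=\varphi(x)-\langle\lambda^*,Ax-b\rangle$.

If $p>2$, then $\|\dot x\|$ is integrable. The limit of $x(t)$ is feasible, and it is optimal by lower semicontinuity. ∎

**Theorem 2 (A tuning independent of the geometry).** *Let Assumption 1, $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$ hold. For any $\alpha,\rho>0$, take $s=\alpha$ and $\beta=3\alpha+2$. Then every solution satisfies $\|Ax(t)-b\|=\mathcal O(t^{-\alpha})$ and*
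$$
|F(x(t))-F^*|=\mathcal O(t^{-P}),\qquad P=\min\Big\{\frac{\gamma\alpha}{\gamma+2},\frac{2r}{(r-2)_+}\Big\}.
$$
*In the single case $P_1=P_5>2$, the bound is asserted for every exponent smaller than $P$.*

*Proof.* We have $P_2=\alpha+1$, $P_3\ge\alpha$ and $P_4\ge\beta$, while $P_1<\alpha$. So $P=\min\{P_1,P_5\}$, and $P$ is admissible unless $P_1=P_5>2$. Every admissible $p$ satisfies $p<s<(\beta+p)/2$. Apply Theorem 1. ∎

In particular, the rate $\mathcal O(t^{-\gamma\alpha/(\gamma+2)})$ holds under flatness alone for all $\gamma\ge1$ and $\alpha\le\tilde\alpha$. With growth of order $r\le2$, it holds for all $\alpha>0$.

**Theorem 3 (Rates beyond $t^{-2}$ for the flow of [2]).** *Under the hypotheses of Theorem 1, let $\beta=2$. Then $P>2$ if and only if*
$$
\gamma>1,\qquad r<\infty,\qquad\frac2\gamma<s<\frac\alpha2-1 .
$$
*If in addition $s>2$, the objective error and the constraint violation are $\mathcal O(t^{-2-\delta})$ for some $\delta>0$. For $\gamma=r=2$, $\alpha>6$ and $s=1+\alpha/6$,*
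$$
|F(x(t))-F^*|+\|Ax(t)-b\|=\mathcal O\big(t^{-1-\alpha/6}\log t\big).\tag{18}
$$

*Proof.* The four inequalities are equivalent to $P_4,P_5,P_3,P_2>2$, respectively. They imply $\alpha>\tilde\alpha$, which is $P_1>2$. The second assertion follows from Theorem 1. In the last setting, $P=P_2=\alpha/3$ is admissible and $s=(2+P)/2<P$. ∎

**Remark 2 (Without Slater's condition).** A local estimate for the gap remains true without Assumption 1. Let $(x^*,\lambda^*)$ be a saddle point. Suppose that (5) and $\varphi(x)\ge K\|x-x^*\|^2$ hold along the trajectory for large $t$. Take $s=\alpha/(\gamma+2)$, $\beta\ge\max\{2,P_1\}$ and $q=P_1$ in (13). For large $t$ we have $\mathcal E_0\ge\varphi(x)/2$ and $\mathcal D_q\mathcal E_0\le Ct^{-2}\mathcal E_0$. Grönwall's inequality gives $\varphi(x(t))=\mathcal O(t^{-P_1})$.

## 4. Optimality of the convergence rates

**Theorem 4 (Optimality of $P$).** *Fix $\alpha,\rho,s>0$ and $\beta\ge2$ with $P_2>0$, and fix $1\le\gamma\le r\le\infty$. For every $p'>P$, there is a problem with $N\le2$ and finite-valued $F$ that satisfies Assumption 1, $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$, and a solution of (3) on some half-line, such that $W\ne\mathcal O(t^{-p'})$. If $P<P_2$, one can also arrange that $\varphi(x(t))=F(x(t))-F^*\ne\mathcal O(t^{-p'})$.*

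*Proof.* We use the first of the following cases that applies. Except in Case 3, $\lambda^*=0$. When $N=1$, the feasible set is a point and the growth condition is automatic.

*Case 1: $P=P_5$.* Let $a=r$ if $r<\infty$, and let $a$ be large otherwise. Put $j=2/(a-2)$. Since $P_5\le P_1<\alpha$, we have $2j+2=2a/(a-2)<\alpha$. Take $F(x_1,x_2)=|x_1|^a$ with the constraint $x_2=0$. Then
$$
x_1=Bt^{-j},\qquad x_2=\lambda=0,\qquad aB^{a-2}=j(\alpha-2j-2),
$$
is a solution, and its gap is $B^at^{-2a/(a-2)}$. This is the example of [6].

In the remaining cases $P<P_5$, so $\delta:=1+P/\gamma-P/2>0$. We write $\theta=t/T$.

*Case 2: $P=P_1$.* Following [7], take $F=|x_1|^\gamma$, with the constraint $x_2=0$. Start at time $T$ from $x=0$, $\dot x=(1,0)$ and $\lambda=0$. Then $x_2=\lambda=0$ throughout, and $W(T)=1$. With $q=P$ and $\xi=(P/\gamma)x$, identity (9) reads
$$
\mathcal D_P\Big[W+\frac2t\langle\xi,\dot x\rangle\Big]=-\frac{2c}t\langle\xi,\dot x\rangle .
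$$
As long as $W\le2\theta^{-P}$, we have $|\langle\xi,\dot x\rangle|/t\le CT^{-1}\theta^{-P-\delta}$. Integration gives
$$
|\theta^PW-1|\le C/T.\tag{19}
$$
For large $T$, continuity extends (19) to all $t\ge T$.

Suppose that the gap were $o(t^{-P})$. Then $\dot x_1$ would eventually have constant sign and size comparable to $t^{-P/2}$. So $|x_1(2t)-x_1(t)|\ge c_1t^{1-P/2}$ for some $c_1>0$. This contradicts $x_1=\mathcal O(t^{-P/\gamma})$, because $\delta>0$.

*Case 3: $P=P_2$.* Take $F(x)=-x$ on $\mathbb R$, with the constraint $x=0$. Then $\lambda^*=1$ and $\varphi\equiv0$. Start at time $T$ from $x=0$, $\dot x=1$ and $\lambda=1$. With $q=P$ and $\xi=\kappa u+sz$, identity (9) reads
$$
\mathcal D_P\Big[W+\frac2t\xi\dot x\Big]=2(s-\kappa)\dot z\dot x-\frac{2c}t\xi\dot x .
$$
As long as $W\le2\theta^{-P}$, relations (7), (8) and (15) give
$$
|u|+|z|+t|\dot z|\le C\theta^{-P/\gamma}(1+\log\theta).
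$$
So $|\dot z\dot x|+|\xi\dot x|/t\le CT^{-1}\theta^{-P-\delta}(1+\log\theta)$, and (19) follows as before.

*Case 4: $P=P_3$.* Take $F(x)=|x|^{\gamma'}$ with the constraint $x=0$, where $\gamma'>\gamma$ is close to $\gamma$. Since the earlier cases do not apply, all five exponents for the pair $(\gamma',\max\{r,\gamma'\})$ exceed $P$. This pair therefore has an admissible $p>P$. By (15), $s<(\beta+p)/2$.

Start at a large time $T$ from a small fixed $x_0>0$, with $\dot x=0$ and $\lambda=\lambda^*$. Lemma 4 and (7) give $|u|\le CT^{-\beta/2}\theta^{-(\beta+p)/2}$. By (8),
$$
|\theta^sx(t)-x_0|\le CT^{-\beta/2}.\tag{20}
$$
The gap is thus comparable to $t^{-\gamma's}$, and $\gamma's<p'$ when $\gamma'$ is close to $\gamma$.

*Case 5: $P=P_4$.* Here $\gamma<2$ and $P_4<\min\{P_1,P_3\}$. Take $\gamma'\in(\gamma,2)$ close to $\gamma$, and put $j=\beta/(2-\gamma')$. Then $\beta<j<s$ and $\alpha>(\gamma'+2)j>2j+2$. With the constraint $x=0$, let
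$$
F(x)=\frac B{\gamma'}|x|^{\gamma'}+\frac{j(\alpha-2j-2)}{2+2/j}|x|^{2+2/j},\qquad B=\frac{s-j}{\rho s(j-\beta)} .
$$
Both coefficients are positive, so $F$ is convex and satisfies $\mathbf{H1}(\gamma)$. Substitution shows that $x=t^{-j}$, $\lambda=-Bt^{\beta-j}$ solves (3). The gap is at least $(B/\gamma')t^{-\gamma'j}$, and $\gamma'j\to P_4$ as $\gamma'\to\gamma$. ∎

In Theorem 2 we have $P<P_2$, so its objective exponent is optimal. The exponent in (18) is optimal as well.

**Corollary 1 (Limit of the gain $\beta=2$).** *Let $\beta=2$ and $0<s<1+\alpha/2$. The problem $\min\{-x\mid x=0\}$ satisfies $\mathbf{H1}(2)$ and $\mathbf{H2}(2)$, and (3) has a solution with $\limsup_{t\to\infty} t^{1+\alpha/6}|F(x(t))-F^*|>0$.*

*Proof.* If $s<1+\alpha/6$, then $P=\min\{\alpha/2,P_2,2s\}>2s-2$. The argument for (20) applies and gives a solution with $|x|$ comparable to $t^{-s}$.

Otherwise $P=P_2\le\alpha/3$, and we use the solution of Case 3. Put $\Omega=\sqrt{k/2}$ and $\chi=\dot x+i\Omega u$. Then $|\chi|^2=W$ is comparable to $t^{-P}$, and $\dot z=o(|\chi|)$. By (6) and $\dot u=\dot x-\dot z$,
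$$
\dot\chi=i\Omega\chi-i\Omega\dot z+\mathcal O(|\chi|/t)=(i+o(1))\Omega\chi .
$$
So $\chi$ rotates with angular speed $(1+o(1))\Omega$, which is comparable to $t$. During each quarter turn centered on the positive real axis, $x$ increases by at least a constant multiple of $t^{-1-P/2}$. ∎

For $\alpha>3$ we have $1+\alpha/6<\alpha/2$. Hence, for $\gamma=2$, no $s$ in this range gives the objective rate announced in [1] unless $\beta$ is increased. The original flow (2) fails more severely.

**Proposition 1 (Divergence of the ODI (2)).** *The problem $\min\{-x\mid x=0\}$ satisfies the flatness condition globally, for every $\gamma$. For all $\alpha,\rho,t_0>0$, the system (2) has solutions that start arbitrarily close to the equilibrium and along which $F(x(t))-F^*$ is unbounded above.*

*Proof.* Flatness holds because $\varphi\equiv0$. With $\ell=\lambda-1$, the system is linear and homogeneous. For this proof only, set
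$$
\Omega=\sqrt{t/(2\rho)},\quad w=x+\dot x,\quad v=\Omega\rho\ell/t,\quad z=x-\rho\ell/t,\quad X=(w,v,z).
$$
Then
$$
\dot w=-\Omega v+w-z+o(1)\|X\|,\qquad\dot v=\Omega w-\frac v{2t},\qquad\dot z=-z+o(1)\|X\|,
$$
where $o(1)\to0$ as $t\to\infty$, uniformly over solutions. Let $J=w^2+v^2-wv/\Omega-z^2$. There is $T\ge t_0$ such that, for $t\ge T$,
$$
\dot J=w^2+v^2-2wz+2z^2+o(1)\|X\|^2\ge\tfrac13\|X\|^2\ge\tfrac14J .
$$
Every solution with $J(T)>0$ therefore grows exponentially. By linearity, such solutions exist on $[t_0,\infty)$.

If $x$ were bounded, integrating the dual equation by parts would give $\ell=\mathcal O(t^2)$. The primal equation would then give $\dot x=\mathcal O(t^3)$, which is a contradiction. So $x$ is unbounded. Multiplying $(x,\ell)$ by a small constant of suitable sign completes the proof. ∎

## 5. Conclusions and discussions

We found the worst-case decay exponent of the primal-dual energy of (3) for all parameters with $s<(\alpha+\beta)/2$. The constraint adds three obstructions to the two known without constraints: oscillation across the feasible set ($P_2$), the lag caused by extrapolation ($P_3$), and slow motion of the multiplier ($P_4$). A tuning that depends only on $\alpha$ removes all three.

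Some questions remain open here.

- When several exponents tie, we determine the exponent but in general not the logarithmic factors.
- When $P=P_2$, the exponent is sharp for the energy, but the gap alone may decay faster.
- For extended-valued $F$, the rates hold for every solution. We prove existence only for finite-valued $F$, and we do not treat velocity jumps at the boundary of the domain.
- A larger $\beta$ makes the system stiffer, so an iteration bound would require a separate analysis of a discretization.

## References

1. C. Ishii, Y. Narushima, Convergence analysis via ODE approach for convex optimization with linear equality constraints, arXiv:2605.17819 (2026).
2. C. Ishii, Y. Narushima, An ODE-based implicit accelerated primal-dual method for nonsmooth convex optimization with linear equality constraints, revised version of arXiv:2605.17819.
3. Y. Ouyang, Y. Chen, G. Lan, E. Pasiliao, An accelerated linearized alternating direction method of multipliers, SIAM J. Imaging Sci. 8 (2015).
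4. S. Sabach, M. Teboulle, Faster Lagrangian-based methods in convex optimization, SIAM J. Optim. 32 (2022).
5. W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
6. H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168 (2018).
7. J.-F. Aujol, C. Dossal, A. Rondepierre, Optimal convergence rates for Nesterov acceleration, SIAM J. Optim. 29 (2019).
8. J.-F. Aujol, C. Dossal, H. Labarrière, A. Rondepierre, Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions, arXiv:2407.17063 (2024).
9. X. Zeng, J. Lei, J. Chen, Dynamical primal-dual Nesterov accelerated method and its application to network optimization, IEEE Trans. Automat. Control 68 (2023).
10. R. I. Boţ, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, J. Differential Equations 303 (2021).
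11. X. He, R. Hu, Y.-P. Fang, Fast primal-dual algorithm via dynamical system for a linearly constrained convex optimization problem, Automatica 146 (2022).
12. X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption, arXiv:2605.18236 (2026).
13. H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420 (2026).
14. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
15. J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer, 1984.
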